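# Freshness and Failure Detection Through an Exponential Queue: Limits With and Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intermittently failing sensor reports through a first-come first-served exponential queue. Its monitor needs fresh updates and a correct estimate of whether the sensor is working. Cosandal and Ulukus found a trade-off between these goals under Poisson sampling. We study how far other samplers and detectors can improve it. Let the mean service time be $1$, the failure rate $\nu$, and the recovery time $r$. Let $V$ be the mean time per failure during which the estimate is wrong. If $r\ge\tau_1=\log(1/\nu+2)/(1+\nu)$, every scheme has $V\geq\tau_1$. With instantaneous feedback we obtain the exact trade-off, and $V=\tau_1$ is attained at an operating age below $2$. Our main result concerns sampling without feedback, as $\nu\to0$ with $r-\log(1/\nu)\to\infty$. Every schedule with operating age at most $\alpha$ has $V-\tau_1\geq 1/(40\alpha)-o(1)$. For large $\alpha$, periodic sampling achieves a limiting excess below $0.0304/\alpha$, so the bound is then tight within $22\%$. The known excess for Poisson sampling at a fixed load grows like $\log(1/\nu)$.

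## I. Introduction

In goal-oriented communication, one transmission may serve several purposes. A status update refreshes the monitor's data, and its arrival also shows that the sender is alive. Cosandal and Ulukus [1] studied these two goals for a Poisson sampler and an exponential server. They derived a timeout detector and its error rate, and approximated the age of information (AoI). Their age is smallest near load $0.53$, while their error keeps decreasing as the load approaches one and the age diverges. This leaves open whether the conflict comes from the two goals or from the chosen sampler.

In this paper, we optimize over samplers and detectors in the same model. With instantaneous feedback, we find the exact trade-off. The least possible error equals the formula of [1] at load one, and it is attained with bounded age.

Without feedback, we consider rare failures with sufficiently long recoveries. Periodic sampling at any fixed stable load comes within an additive constant of the least error time. Asymptotically, this divides the error of [1] at load $0.53$ by $1.89$. We then prove that no schedule of bounded age can remove this constant, and that its best value is of the order of the reciprocal of the age. This converse covers randomized, bursty and nonstationary schedules, with arbitrary packet headers.

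Several ingredients come from earlier work. The age of periodic updates is computed in [2], and periodic and renewal sources are compared in [3]. Our treatment of feedback follows the update-or-wait method of [4]. Periodic heartbeats with deadlines tied to their sending times are analyzed in [5], under independent delays. Probing for faults in status update systems is studied in [6]. Hajek [7] proved that regular arrivals minimize the mean delay of an exponential server, and step b) of our converse is an age counterpart of that bound. Such a bound controls only the total idle time, whereas the error depends on the lengths of the individual idle gaps. We control these with an entropy inequality. For earlier entropy arguments about queues, see [8], [9].

## II. System Model

We use the model of [1], with the mean service time as the time unit. Logarithms are natural, and $\beta=1+\nu$.

A period starts at time $0$ with an empty first-come first-served (FCFS) queue. In the absence of failure, updates are generated at finite times $0=d_0\le d_1\le\cdots$, with $d_n\to\infty$. Their service times $S_n$ are iid exponential with mean $1$. The reception times are $a_0=S_0$ and
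$$a_n=a_{n-1}+I_n+S_n,\qquad I_n=(d_n-a_{n-1})^+ .$$
We call $I_n$ the *idle gap*, and write $Y_n=a_n-d_n$. The age is $\Delta(t)=t-d_n$ for $a_n\le t<a_{n+1}$.

The sensor fails at an independent exponential time $T$ of rate $\nu$. All undelivered updates are then lost, and the next period starts at $T+r$. As in [1], we condition on $T>a_0$, which has probability $1/\beta$, and we do not count estimation errors before $a_0$.

A policy may use a random seed $U$, independent of $T$ and the service times. It is restarted independently in each period. There are two classes:

- An *open-loop* policy chooses the whole sequence $(d_n)$ as a function of $U$.
- A *feedback* policy also learns of each reception instantly. Thus $d_n$ is a function of $U,S_0,\dots,S_{n-1}$. This class contains the first.

The monitor sees reception times and time stamps. We also give it $U$, so it can compute anything that a header could carry. The periodic and zero-wait schemes below use no seed.

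Let $s(t)$ be the status of the sensor and $\hat s(t)$ the monitor's causal estimate. Our metrics are the *error time* and the *operating age*,
$$V=\mathbb E\Big[\int_{a_0}^{T+r}\mathbf 1\{\hat s(t)\neq s(t)\}\,dt\,\Big|\,T>a_0\Big],\qquad A=\nu\,\mathbb E\Big[\int_{a_0}^{T}\Delta(t)\,dt\,\Big|\,T>a_0\Big].$$

These are equivalent to the metrics of [1]. The error rate there is $\nu V/(1+r\nu)$. Also, $A=\mathbb E[\Delta(T)\mid T>a_0]$, and the age grows linearly from a failure to the next reception. Hence the overall average age is
$$A+\frac{\mathbb E[(r+\hat S)^2]}{2(1/\nu+r+1/\beta)},$$
where $\hat S$ is exponential with rate $\beta$. The second term does not depend on the policy.

In this notation, the error formula of [1] for Poisson sampling at rate $\lambda<1$ simplifies to
$$V=\tau_\lambda:=\frac{\log(\lambda/\nu+2)}{\lambda+\nu}.\tag{1}$$

## III. Analysis

We first express both metrics through the idle gaps, and then treat the two classes of policies. We use the following conventions:

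- Throughout, $r\geq\tau_1$. This is the non-degenerate case of [1] at load one.
- The *rare-failure limit* means $\nu\to0$ with $r-\log(1/\nu)\to\infty$. It includes the case of a fixed downtime ratio $r\nu$.
- Services are generated by a unit-rate Poisson process $\Pi$, so that $a_n$ is the first point of $\Pi$ after update $n$ enters service.

### A. Optimal Detection and the Price of an Idle Gap

For a random sequence $(Z_n)$ in the failure-free system, define
$$\langle Z_n\rangle=\beta\,\mathbb E\sum_{n\geq1}e^{-\nu a_{n-1}}Z_n .$$
This is the expected sum of $Z_n$ over those $n$ with $a_{n-1}<T$, given $T>a_0$.

Condition on $U,S_0,\dots,S_{n-1}$ and on $T>a_{n-1}$. This fixes $I_n=w$. At time $a_{n-1}+t$, the probability that the sensor is working and update $n$ is undelivered is
$$u_w(t)=e^{-\nu t-(t-w)^+}.$$
The probability that it failed before delivering update $n$ and is still down is
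$$v_w(t)=\nu\int_{(t-r)^+}^t u_w(s)\,ds.$$
The monitor has the same observations on these two events. It therefore errs with probability at least $\min\{u_w(t),v_w(t)\}$, with equality for the maximum a posteriori (MAP) rule. From now on, $V$ refers to this rule. Put
$$c(w)=\int_0^\infty\min\{u_w,v_w\}\,dt,\qquad x(w)=\nu\int_0^\infty u_w\,dt=1-\frac{e^{-\nu w}}{\beta},\qquad m(w)=\nu\int_0^\infty t\,u_w\,dt.$$
Here $x(w)$ is the probability of a failure before the next reception. Summing over $n$ gives
$$V=\langle c(I_n)\rangle,\qquad 1=\langle x(I_n)\rangle,\qquad A=\langle Y_{n-1}x(I_n)+m(I_n)\rangle.\tag{2}$$

Since $u_w$ is log-concave, the ratio
$$\frac{v_w(t)}{u_w(t)}=\nu\int_0^{\min(r,t)}\frac{u_w(t-s)}{u_w(t)}\,ds$$
is nondecreasing in $t$. The MAP rule is thus a timeout. For $w\le t\le r$, we have $v_w(t)=x(w)-(\nu/\beta)u_w(t)$. Solving $u_w=v_w$ gives the timeout $w+\sigma(w)$, where
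$$\sigma(w)=\tau_1-\frac1\beta\log\Big(1+\frac{\beta(e^{\nu w}-1)}{\nu}\Big),\tag{3}$$
provided that $\sigma(w)\ge0$ and $w+\sigma(w)\le r$. Integrating $v_w$ before the timeout and $u_w$ after it then yields
$$c(w)=w-\frac{1-e^{-\nu w}}{\nu\beta}+x(w)\sigma(w).\tag{4}$$

Define the price of a gap by $\psi_\nu(w)=c(w)-\tau_1x(w)$. By (2),
$$V-\tau_1=\langle\psi_\nu(I_n)\rangle.\tag{5}$$
The proviso in (3) holds at $w=0$, so $\psi_\nu(0)=0$. In the rare-failure limit, $\tau_1=\log(1/\nu)+o(1)$, so the proviso eventually holds on any bounded interval of $w$. Expanding (4) gives, uniformly on such intervals,
$$\frac{\psi_\nu(w)}{\nu}\to\varphi(w):=w+\frac{w^2}{2}-(1+w)\log(1+w).\tag{6}$$
The function $\varphi$ is increasing and convex, and $\varphi(w)\sim w^3/6$ near zero. Short gaps are therefore almost free.

### B. The Exact Trade-off With Feedback

The zero-wait policy $d_n=a_{n-1}$ has no idle gaps. By (5) and (2), it has $V=\tau_1$ and $A=2/\beta$.

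Under this policy, the monitor sees every point of $\Pi$ before the failure. By drawing a seed, it can causally simulate the receptions of any other policy and run that policy's detector. The times $a_0$ and $T$ are the same in both systems. Hence no policy has $V<\tau_1$. Applying this to the policy with $I_1=w$ and no other gap, we obtain from (5)
$$\psi_\nu(w)\geq0\quad\text{for all }w\geq0.\tag{7}$$

To obtain the rest of the trade-off, fix a weight $\eta\geq0$ and let
$$G_b(y)=\inf_{w\geq0}\{(y-b)x(w)+m(w)+\eta\psi_\nu(w)\}.$$
Since $\nu/\beta\le x\le1$, the function $b\mapsto\mathbb E\,G_b(\hat S)$ is continuous and strictly decreases to $-\infty$. It is nonnegative at $b=0$, so it has a unique root $b_\eta$.

Now $Y_{n-1}\ge S_{n-1}$, and $S_{n-1}$ is independent of $a_{n-1}-S_{n-1}$. The weight $e^{-\nu S_{n-1}}$ tilts the law of $S_{n-1}$ to that of $\hat S$. Also, $\langle1\rangle\le\beta/\nu$ by (2). Therefore,
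$$A+\eta(V-\tau_1)-b_\eta\geq\langle G_{b_\eta}(S_{n-1})\rangle=\langle1\rangle\,\mathbb E\,G_{b_\eta}(\hat S)=0 .$$
Conversely, choose a piecewise constant $w(y)$ that comes within $\epsilon$ of the infimum defining $G_{b_\eta}(y)$. The policy $d_n=a_{n-1}+w(S_{n-1})$ has $Y_n=S_n$, and it makes the left side at most $\epsilon\beta/\nu$. We have proved the following.

**Theorem 1.** *Let $\nu>0$ and $r\geq\tau_1$. Every policy and detector has $V\geq\tau_1$. Zero-wait sampling attains $V=\tau_1$ with $A=2/(1+\nu)$. For every $\eta\geq0$, the infimum of $A+\eta(V-\tau_1)$ over feedback policies is $b_\eta$.*

The seed can select among policies, so the achievable pairs $(A,V)$ form a convex set. The values $b_\eta$ determine its lower boundary.

### C. Periodic Sampling Without Feedback

Let $d_n=nD$ with $D>1$. The monitor computes $I_n=(D-Y_{n-1})^+$ from the last time stamp and applies the timeout of Section III-A.

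Let $\theta\in(0,1)$ solve $1-\theta=e^{-\theta D}$. We use two known facts about the $D/M/1$ queue. The system time $Y_n$ converges in law to an exponential variable of rate $\theta$ [10]. The stationary average age is $A_D=D/2+1/\theta$ [2].

A queue that starts empty delivers each update no later than the stationary queue with the same service times. Hence $A\le\beta\nu\int_0^\infty e^{-\nu t}\bar\Delta(t)\,dt$, where the stationary mean age $\bar\Delta(t)$ is periodic with average $A_D$. This gives $\limsup A\le A_D$.

For the error, $a_{n-1}=nD-I_n$ whenever $I_n>0$, so (5) becomes
$$V-\tau_1=\beta\sum_{n\geq1}e^{-\nu nD}\,\mathbb E\big[e^{\nu I_n}\psi_\nu(I_n)\big].$$
Since $I_n\le D$, we can apply (6) and the convergence of $Y_n$.

**Theorem 2.** *In the rare-failure limit, periodic sampling with fixed $D>1$ has $\limsup A\le A_D$ and*
$$V-\tau_1\to X_D:=\frac{\theta}{D}\int_0^D\varphi(s)e^{-\theta(D-s)}\,ds .$$

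Thus the excess stays bounded at every fixed stable load. In contrast, (1) gives $\tau_\lambda-\tau_1\sim(1/\lambda-1)\log(1/\nu)$.

### D. A Converse for All Open-Loop Policies

An open-loop policy could make (5) small in two ways: by keeping its gaps short, or by rarely idling. We bound each possibility with an entropy.

First fix the seed, so that the schedule is deterministic. Let $Q(t)$ be the number of updates in the failure-free system, taken right-continuous. Put $P_k(t)=\mathbb P(Q(t)=k)$ and $R_k(t)=\mathbb P(Q(t)\geq k)$. Between generation times,
$$P_k'=P_{k+1}-P_k,\qquad R_k'=-P_k\qquad(k\geq1).$$
These equations give $(\operatorname{Var}Q)'=R_1-2P_0\,\mathbb EQ\le1$. A generation only shifts the law of $Q$ by one, which is where the absence of feedback is used. In particular,
$$\operatorname{Var}Q(t)\le t.\tag{8}$$

*a) Idle Gaps Cannot All Be Short:* Let $H(t)=-\sum_{k\geq1}P_k\log P_k$. On a nonempty interval $(d_{n-1},d_n)$, the probabilities $P_1,\dots,P_n$ are positive and $P_{n+1}=0$. Using $a\log(a/b)\geq a-b$,
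$$H'=P_1+P_1\log P_1+\sum_{k=1}^{n-1}P_{k+1}\log\frac{P_{k+1}}{P_k}\geq P_1\log P_1 .$$
On this interval, $P_1(t)$ is the density of the emptying time $d_n-I_n$. Its integral is $\pi_n=\mathbb P(I_n>0)$. The shift at $d_n$ adds $-\pi_n\log\pi_n$ to $H$.

Let $g>0$ satisfy $\int_0^\infty g\le1$. By Gibbs' inequality,
$$H(d_n)-H(d_{n-1})\geq\int_{d_{n-1}}^{d_n}P_1\log\frac{P_1}{\pi_n}\,dt\geq\mathbb E[\log g(I_n);I_n>0].$$
Further updates generated at the same instant have no idle gap and leave $H$ unchanged.

We have $H(0)=0$, and $H(d_N)$ is the entropy of $Q(d_N)$. An integer random variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$ [11]. Hence (8) gives, for every $t\ge 0$,
$$\sum_{n\ge1:\,d_n\le t}\mathbb E[\log g(I_n);I_n>0]\le\frac12\log\Big(2\pi e\big(t+\tfrac1{12}\big)\Big).\tag{9}$$
Averaging over the seed extends (9) to every open-loop policy, with the sum inside the expectation.

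*b) Small Age Forces Idling:* In this step, $T$ is not conditioned on $T>a_0$. Averaging over the seed as well, define
$$p=\mathbb P(Q(T)=0),\qquad K=\sum_{k\geq1}\beta^{-k}\,\mathbb P(Q(T)\geq k).$$

We first bound $K$ by the age. Set $\Delta(t)=t$ for $t<a_0$, and let $0<s<t$. If $\Pi$ has at most $Q(t-s)$ points in $(t-s,t]$, no update generated after $t-s$ is received by $t$. Then $\Delta(t)\geq s$. Since $T$ is memoryless,
$$\mathbb E\Delta(T)\geq\int_0^\infty e^{-\nu s}\sum_{k\geq0}\frac{e^{-s}s^k}{k!}\,\mathbb P(Q(T)\geq k)\,ds=\frac{1+K}{\beta}.$$
The event $T\le a_0$ contributes $\nu/\beta^2$ to the left side, and its complement contributes $A/\beta$. Thus
$$K\le A-1/\beta.\tag{10}$$

Next, fix the seed and consider the cumulative residual entropy [12],
$$C(t)=-\sum_{k\geq1}R_k\log R_k .$$
A shift does not change it, so $C$ is continuous and $C(0)=0$. We also have the known bound $C\le\sqrt{\operatorname{Var}Q}$. To see this, let $q(z)=\#\{k\geq1:R_k>z\}$, which has the law of $Q$ when $z$ is uniform on $(0,1)$. Then $C=\int_0^1q(z)(-1-\log z)\,dz$. The second factor has mean $0$ and variance $1$, so Cauchy–Schwarz applies. By (8), $C(t)\le\sqrt t$.

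Between generations, $C'=\sum_{k\ge1}P_k(1+\log R_k)$, where the sum is over $k$ with $R_k>0$. For $R_{k+1}<z\le R_k$, we have $\log R_k\geq\log z+(R_k-z)/R_k$. Integrating in $z$ and summing over $k$ gives, for any $\gamma>0$,
$$C'\geq R_1\log R_1+\sum_{k\geq1}\frac{P_k^2}{2R_k}\geq-P_0+\sum_{k\geq1}\beta^{-k}\Big(\gamma P_k-\frac{\gamma^2}{2}R_k\Big).$$

Integrate this against $\nu e^{-\nu t}dt$ and average over the seed. The left side becomes $\nu\,\mathbb EC(T)\le\sqrt\nu$. On the right side, the identity $1-\beta^{-Q}=\nu\sum_{k=1}^Q\beta^{-k}$ gives
$$\sum_{k\geq1}\beta^{-k}\,\mathbb P(Q(T)=k)=1-p-\nu K.$$
We obtain
$$(1+\gamma)p\geq\gamma-(\gamma\nu+\gamma^2/2)K-\sqrt\nu .$$
Suppose now that $\limsup A\le\alpha<\infty$ as $\nu\to0$, where the policy may depend on $\nu$. Taking $\gamma=1/\alpha$ and using (10),
$$\liminf p\geq\frac{1/\alpha-(\alpha-1)/(2\alpha^2)}{1+1/\alpha}=\frac1{2\alpha}.\tag{11}$$

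*c) Choice of the Test Function:* Let $\ell(s)=25\,(s/20-\varphi(s))$. We need the numerical bound
$$\int_0^\infty e^{\ell(s)}\,ds<0.998.\tag{12}$$
Since $\ell$ is concave, it lies below its tangent at the nearest of the points $0,0.1,\dots,1.5$. An interior point $s_j$ contributes $2e^{\ell(s_j)}\sinh(0.05\,\ell'(s_j))/\ell'(s_j)$. The two end points cover $[0,0.05]$ and $[1.45,\infty)$. In units of $10^{-4}$, the sixteen contributions are at most
$$516,\ 1130,\ 1247,\ 1320,\ 1319,\ 1229,\ 1054,\ 824,\ 582,\ 368,\ 207,\ 103,\ 46,\ 18,\ 6,\ 3.$$
Their sum is $9972$, which proves (12).

Fix $M\geq1$. Let $h(s)=\psi_\nu(s)$ for $s\le M$, and $h(s)=x(s)$ for $s>M$. Define $g$ by
$$\log g(s)=\frac{25\,e^{\nu s}}{\nu}\Big(\frac{1-e^{-\nu s}}{20}-h(s)\Big).$$
By (6), $\log g\to\ell$ uniformly on $[0,M]$. For $s>M$, the inequality $x(s)\geq1-e^{-\nu s}$ gives $\log g(s)\le-23s$. Hence $\int g\le1$ for all small $\nu$, and (9) applies.

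*d) The Overall Bound:* Integrate (9) against $\nu e^{-\nu t}dt$. Term $n$ receives the weight $e^{-\nu d_n}$. When $I_n>0$, we have $e^{-\nu d_n}e^{\nu I_n}=e^{-\nu a_{n-1}}$. Moreover,
$$\mathbb E\sum_{n\geq1}e^{-\nu a_{n-1}}(1-e^{-\nu I_n})=p,$$
because the left side is the probability that $T$ falls in an idle gap. In particular, the positive parts of the terms are summable, which justifies interchanging the sum and the integral. Applying Jensen's inequality to the right side of (9), we obtain
$$\frac{p}{20}-\frac{\langle h(I_n)\rangle}{\beta}\le\frac{\nu}{50}\log\Big(2\pi e\big(\tfrac1\nu+\tfrac1{12}\big)\Big)=o(1).\tag{13}$$

It remains to account for gaps $w>M$. Once $e^{-\nu M/2}\geq1/2$, the integral of $u_w$ over $[M/2,M]$ is at least half its integral over $[0,M/2]$. At least a third of the mass of $u_w$ then lies beyond $M/2$, so $m(w)\geq Mx(w)/6$. By (2), (5) and (7),
$$\langle h(I_n)\rangle\le V-\tau_1+6A/M .$$
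Combining this with (11) and (13), and then letting $M\to\infty$, gives
$$\liminf\,(V-\tau_1)\geq\frac1{40\alpha}.\tag{14}$$

Finally, we compare (14) with periodic sampling. Let $\Phi(D)=\int_0^D\varphi$. Theorem 2 gives
$$A_DX_D\le(\theta/2+1/D)\,\Phi(D).$$
Since $\theta<1$ and $\Phi(D)/D$ increases, this is at most $\Phi(2)=\frac{16}{3}-\frac92\log3<0.39$ for $1<D\le2$. As $D\downarrow1$, we have $\theta\to0$, and the bound tends to $\Phi(1)=\frac{17}{12}-2\log2$. The age $A_D$ is continuous in $D$, diverges as $D\downarrow1$, and satisfies $A_2<2.26$. Thus every $\alpha\geq2.26$ equals $A_D$ for some $D\in(1,2]$, and $D\to1$ as $\alpha\to\infty$. This proves our main result.

**Theorem 3.** *In the rare-failure limit, let $X^*(\alpha)$ be the infimum of $\liminf(V-\tau_1)$ over all detectors and all open-loop policies, possibly depending on $\nu$, with $\limsup A\le\alpha$. For every finite $\alpha>0$,*
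$$X^*(\alpha)\geq\frac{1}{40\alpha}.$$
*Periodic sampling gives $X^*(\alpha)\le0.39/\alpha$ for all $\alpha\geq2.26$, and*
$$0.025\le\liminf_{\alpha\to\infty}\alpha X^*(\alpha)\le\limsup_{\alpha\to\infty}\alpha X^*(\alpha)\le\frac{17}{12}-2\log2<0.0304 .$$

## IV. Numerical Results

In this section, we evaluate the formulas above. For the parameters of [1], namely $\nu=1/200$ and $r=20$, we have $\tau_1=5.28$. No scheme can then have an error rate below $0.0240$. Formula (1) gives an error rate of $0.0398$ at load $0.53$.

In the table, the Poisson rows use the steady-state formulas of [1] at $\nu=1/200$. The zero-wait row is exact at that $\nu$. The periodic rows and the bounds are rare-failure limits.

| Sampler | Operating age | $V-\tau_1$ | Bound (14) |
|---|---|---|---|
| Poisson, $\lambda=0.53$ | 3.48 | 3.47 | |
| Poisson, $\lambda=0.8$ | 5.45 | 1.04 | |
| Periodic, $D=2$ | 2.26 | 0.11 | 0.011 |
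| Periodic, $D=1.25$ | 3.32 | 0.019 | 0.0075 |
| Periodic, $D=1.1$ | 6.23 | 0.0067 | 0.0040 |
| Zero-wait, with feedback | 1.99 | 0 | |

## V. Conclusion and Discussion

We bounded how far the trade-off of [1] can be improved by changing the sampler and the detector. For rare failures and sufficiently long recoveries, its logarithmic excess error disappears under periodic sampling. A smaller conflict remains for every open-loop policy, and the best excess is of order $1/\alpha$ at operating age $\alpha$. With instantaneous feedback, zero excess is attained at an operating age below two service times.

We have not determined the exact open-loop constant, which lies between $0.025$ and $0.0304$ for large ages. We conjecture that periodic sampling attains it. Our proofs also rely on exponential FCFS service, with no packets dropped before a failure. Other service laws and packet management would change the price of an idle gap and require a separate analysis.
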